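# Large Deviations of the Realized Laplace Transform of Volatility on Growing Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical realized Laplace transform of volatility is almost periodic in $\sqrt u$, whereas its target decays to zero, so it cannot be accurate on the whole half-line. We determine how it fails on a growing window $[0,U_n]$. If $(\log U_n)/(2n)\to c$, the largest overestimation satisfies a large deviation principle with rate function $J(x)-c$, where $J$ is the Legendre transform of the logarithm of the Bessel function $I_0$. The rate does not depend on the volatility, the leverage effect or the jumps. For Hölder volatility, errors below the typical size have probability at most $e^{-c_0n^2}$. We also obtain the moderate deviations, and the two-sided principle, which has a phase transition. For non-random coefficients, the rescaled location of the first spurious peak is asymptotically exponential, with an explicit constant that does depend on the jumps.

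## 1. Introduction

Let an Itô semimartingale
$$dX_s=a_s\,ds+\sigma_s\,dW_s+\text{jumps},\qquad 0\le s\le 1,$$
be observed at the times $i/n$. Todorov and Tauchen (2012a) estimate the Laplace transform of the occupation measure of $\sigma^2$,
$$F(u)=\int_0^1e^{-u\sigma_s^2}\,ds,$$
by the empirical realized Laplace transform of volatility (ERLTV)
$$V_n(u)=\frac1n\sum_{i=1}^n\cos\big(\sqrt{2nu}\,\Delta_i^nX\big),\qquad \Delta_i^nX=X_{i/n}-X_{(i-1)/n}.$$
They prove a functional central limit theorem. Inversion of the transform is studied by Todorov and Tauchen (2012b), and the bootstrap by Hounyo, Liu and Varneskov (2023). Feng, He and Liu (2022) obtain large and moderate deviations conditionally on $\sigma$, for a fixed $u$ and on the window $[0,1]$. Their work follows that of Djellout, Guillin and Wu (1999) and Kanaya and Otsu (2012) on realized volatility.

Some restriction on $u$ is unavoidable. Indeed $F(u)\to0$ as $u\to\infty$, while $V_n$ returns arbitrarily close to $1$ by Dirichlet's approximation theorem. This paper asks how long the window can be, and what the law of the uniform error is when the window is too long.

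The answer is that a window $[0,e^{2cn}]$ behaves like $e^{cn}$ independent averages of cosines of uniform angles, as in the random energy model of Derrida (1981). The upper bound rests on an inequality showing that, on the exponential scale, overestimation is likeliest at $u=\infty$. The main difficulty is the lower tail. There are only $n$ random inputs, and the bounded differences inequality gives an exponential estimate where a superexponential one is needed. We obtain it by following a potential function as the increments are revealed. The argument combines Lindeberg's replacement scheme with a potential method in the spirit of Guruswami et al. (2002).

The closest earlier result concerns the empirical characteristic function of an i.i.d. sample. Csörgő and Totik (1983) prove uniform consistency on $[-T_n,T_n]$ when $\log T_n=o(n)$, and show that this condition cannot be improved in general. For large deviations of that function, see Keller (1988). We identify the limiting error in the critical case.

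Peaks of cosine sums also occur in recurrence problems. Kac (1943) computed their mean frequency of level crossings. Allahverdyan, Balian and Nieuwenhuizen (2013, Appendix C), where $\log I_0$ already appears, and Campos Venuti (2015) give physical derivations of mean recurrence times. Marchal (2014) argues heuristically for an exponential first return time in a related model. Kotowski and Oszmaniec (2026) prove exponential upper and lower bounds for first recurrence times. To our knowledge, none of the limit theorems below appears in these works, even for Brownian motion.

Section 2 gives the setup. Section 3 contains the large and moderate deviation principles, and Section 4 the law of the first spurious peak. Section 5 treats empirical characteristic functions. The proofs are collected in Section 6.

## 2. Setup

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_s),\mathbb P)$, let
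$$dX_s=a_s\,ds+\sigma_s\,dW_s+\int_{|\delta|\le1}\delta(s,z)\,\tilde\mu(ds,dz)+\int_{|\delta|>1}\delta(s,z)\,\mu(ds,dz).$$
Here $W$ is a Brownian motion, $\mu$ is a Poisson measure with compensator $ds\,\nu(dz)$, and $\tilde\mu$ is the compensated measure. The processes $a,\sigma$ are progressive and $\delta$ is predictable.

**Assumption 1.** There are constants $K\ge1$, $\beta\in[1,2)$ and a nondecreasing function $w$ with $w(0+)=0$ such that, almost surely,
$$|a_s|\le K,\quad K^{-1}\le\sigma_s^2\le K,\quad \int(|\delta(s,z)|^\beta\wedge1)\,\nu(dz)\le K,\quad \mathbb E\big[|\sigma_{s+h}^2-\sigma_s^2|\,\big|\,\mathcal F_s\big]\le w(h).$$

**Remark 1.** The volatility may jump and may depend on $W$, and $X$ may have jumps of infinite variation. Jumps of finite variation correspond to $\beta=1$. If $\sigma^2$ is an Itô semimartingale with bounded drift and bounded rate of predictable quadratic variation, then $w(h)=O(h^{1/2})$.

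For a sequence $U_n\to\infty$, the quantities of interest are
$$D_n^+=\max_{0\le u\le U_n}\big(V_n(u)-F(u)\big),\qquad D_n=\max_{0\le u\le U_n}\big|V_n(u)-F(u)\big|.$$

Let $\Theta,\Theta_1,\Theta_2,\dots$ be independent and uniform on the circle. The modified Bessel functions are given by
$$e^{\lambda\cos\vartheta}=\sum_{j\in\mathbb Z}I_j(\lambda)e^{\mathrm ij\vartheta},\qquad I_{\pm j}(\lambda)=\sum_{l\ge0}\frac{(\lambda/2)^{2l+j}}{l!\,(l+j)!}\quad(j\ge0).\tag{1}$$
Thus $I_0(\lambda)=\mathbb Ee^{\lambda\cos\Theta}$. Put
$$J(x)=\sup_{\lambda\in\mathbb R}\{\lambda x-\log I_0(\lambda)\}.$$
This is a smooth increasing bijection from $[0,1)$ to $[0,\infty)$, and $J=\infty$ on $[1,\infty)$. For $c\ge0$, let $x_c\in[0,1)$ solve $J(x_c)=c$.

As in Dembo and Zeitouni (1998), random variables $Y_n$ satisfy the large deviation principle (LDP) with speed $b_n\to\infty$ and good rate function $\mathcal J$ if $\mathcal J$ has compact level sets and, for all Borel sets $B$,
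$$-\inf_{B^\circ}\mathcal J\le\liminf\frac{\log\mathbb P(Y_n\in B)}{b_n}\le\limsup\frac{\log\mathbb P(Y_n\in B)}{b_n}\le-\inf_{\bar B}\mathcal J.$$

For non-random $\sigma$, the rate function of $V_n(u)$ found by Feng, He and Liu is the Legendre transform $\Lambda^*(\cdot,u)$ of
$$\Lambda(\lambda,u)=\int_0^1\log\mathbb E\exp\{\lambda\cos(\sqrt{2u}\,\sigma_sW_1)\}\,ds.$$

## 3. Large and moderate deviations of the uniform error

We begin with overestimation. No conditioning on the volatility is involved.

**Theorem 1.** *Let Assumption 1 hold, and let $U_n\to\infty$ with $(\log U_n)/(2n)\to c\in[0,\infty)$.*

1. *$D_n^+$ satisfies the LDP with speed $n$ and good rate function*
$$\mathcal J^+(x)=\begin{cases}J(x)-c,&x\ge x_c,\\ \infty,&x<x_c.\end{cases}$$
2. *Both $D_n^+$ and $D_n$ converge to $x_c$ almost surely.*
3. *If $w(h)=O(h^H)$ for some $H>0$, then for every $x<x_c$ there is $c_0>0$ such that $\mathbb P(D_n^+\le x)\le e^{-c_0n^2}$ for all large $n$.*

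In particular, the ERLTV is uniformly consistent exactly when $c=0$. We do not determine the exact order of the probability in part 3.

The volatility disappears from the rate because of the following inequality.

**Proposition 1.** *If $Y$ is a centred Gaussian variable and $\lambda\ge0$, then*
$$\mathbb E\exp\{\lambda(\cos Y-\mathbb E\cos Y)\}\le I_0(\lambda).$$
*Consequently $\Lambda^*(F(u)+x,u)\ge J(x)$ for all $x\ge0$ and $u>0$.*

The inequality fails for $\lambda<0$, and the volatility reappears in the two-sided error.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\sigma$ is non-random, and put $J_\sigma(x)=\inf_{u>0}\Lambda^*(F(u)-x,u)$. Then $D_n$ satisfies the LDP with speed $n$ and good rate function*
$$\mathcal J(x)=\begin{cases}\min\{J(x)-c,\ J_\sigma(x)\},&x\ge x_c,\\ \infty,&x<x_c.\end{cases}$$

**Remark 2.** The proof shows that $x^2/2\le J_\sigma(x)<\infty$ for $0\le x<2$. For $c>0$, both branches therefore occur. Errors slightly above $x_c$ come from a remote peak and have a model-free cost. Errors near $1$ or larger come from underestimation at a bounded value of $u$.

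For the moderate deviations, put $\varepsilon_n=w(1/n)+n^{\beta/2-1}$.

**Theorem 3.** *Let Assumption 1 hold. Suppose that $m_n\to\infty$, $m_n\varepsilon_n\to0$, $U_n\to\infty$ and $m_n^2(\log U_n)/(2n)\to c\in[0,\infty)$. Then $m_nD_n^+$ and $m_nD_n$ both satisfy the LDP with speed $n/m_n^2$. The good rate function equals $x^2-c$ for $x\ge\sqrt c$ and is infinite otherwise.*

**Remark 3.** If $\beta=1$ and $w(h)=O(h^{1/2})$, the whole range $m_n=o(\sqrt n)$ is covered. For every window with $U_n\to\infty$ and $\log U_n=o(n)$, including polynomial windows, we then have
$$D_n\sqrt{2n/\log U_n}\to1\quad\text{in probability}.$$

## 4. The first spurious peak

We now pass from logarithmic asymptotics to limit laws. The next assumption describes the conditional model when the drift, a continuous positive volatility and finitely many jumps are jointly independent of $W$.

**Assumption 2.** We have $X_s=X_0+\int_0^sa_r\,dr+\int_0^s\sigma_r\,dW_r+\sum_{j=1}^pz_j1_{\{s\ge s_j\}}$. The function $a$ is bounded, $\sigma$ is continuous and positive, $p\ge0$, $z_j\ne0$, and the $s_j\in(0,1]$ are distinct. All of these are non-random.

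Let $v=\int_0^1\sigma_s^2ds$. For $x\in(0,1)$ and $\lambda=J'(x)$, define
$$\Xi=\sup_{s\in\mathbb R}\Big\{\sum_{j=1}^p\cos(\Theta_j+sz_j)-\frac{xvs^2}2\Big\},\qquad
\kappa(x)=\frac1{2\pi}\sqrt{\frac{v\,xJ''(x)}{J'(x)}}\;\frac{\mathbb Ee^{\lambda\Xi}}{I_0(\lambda)^p}.$$

**Theorem 4.** *Let Assumption 2 hold.*

1. *For $x\in(0,1)$, let $\tau_n(x)=\inf\{u:V_n(u)-F(u)\ge x\}$. Then $\kappa(x)e^{-nJ(x)}\sqrt{2\tau_n(x)}$ converges in law to a standard exponential variable.*
2. *Let $(\log U_n)/(2n)\to c\in(0,\infty)$, and let $x_n^*\in(0,1)$ solve $nJ(x_n^*)=\frac12\log(2U_n)$. Then for all real $z$,*
$$\mathbb P\big(nJ'(x_c)(D_n^+-x_n^*)\le z\big)\to\exp\{-\kappa(x_c)e^{-z}\}.$$

**Remark 4.** The last factor of $\kappa$ equals $1$ when $p=0$. It exceeds $1$ when $p\ge1$, because then $\Xi>\sum_j\cos\Theta_j$ almost surely. So the jumps, which are invisible in the central limit theorem and in Section 3, bring the first peak forward. A jump contributes an oscillation of amplitude $1/n$ whose period is comparable to the width of the peak.

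## 5. Extension: empirical characteristic functions

The method also gives the limit in the critical case of the Csörgő–Totik theorem, without moment conditions.

**Theorem 5.** *Let $Y_1,Y_2,\dots$ be i.i.d. real variables whose characteristic function $\varphi$ vanishes at infinity, and let $\hat\varphi_n(t)=n^{-1}\sum_{i\le n}e^{\mathrm itY_i}$. If $(\log T_n)/n\to c\in(0,\infty)$, then*
$$\sup_{|t|\le T_n}|\hat\varphi_n(t)-\varphi(t)|\to x_c\quad\text{almost surely}.$$

## 6. Proofs

Positive constants $C,c_0$ may change from line to line. They may depend on fixed parameters such as $\lambda$, but not on $n$, $i$, $t$ or the sample point. Put
$$t=\sqrt{2u},\qquad T_n=\sqrt{2U_n},\qquad y_i=\sqrt n\,\Delta_i^nX,\qquad R_n(t)=V_n(t^2/2)-F(t^2/2).$$
Write $\mathbb E_i$ for expectation given $\mathcal F_{(i-1)/n}$. We use a regular conditional law of $y_i$, so that estimates hold almost surely for all $t$ at once. Define
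$$\varphi_i(t)=\mathbb E_ie^{\mathrm ity_i},\quad q_i(t)=e^{-t^2\sigma^2_{(i-1)/n}/2},\quad d_i(t)=\cos ty_i-\operatorname{Re}\varphi_i(t),\quad M_i(t)=\sum_{j\le i}d_j(t).$$

We treat two cases together:

- **(L)** $m=1$, $\psi=\log I_0$ and $\psi^*=J$;
- **(M)** $m=m_n$, $\psi(\lambda)=\lambda^2/4$ and $\psi^*(x)=x^2$.

In both cases $b:=n/m^2\to\infty$, $m\varepsilon_n\to0$ and $b^{-1}\log T_n\to c$. A sequence of events is *negligible* if $b^{-1}$ times the logarithm of its probability tends to $-\infty$.

**Proof of Proposition 1.** Let $q=\mathbb E\cos Y\in(0,1]$, so that $\mathbb Ee^{\mathrm ijY}=q^{j^2}$. Since $(l+j)!\ge l!\,j!$, the series in (1) gives $I_j(\lambda)\le I_0(\lambda)(\lambda/2)^j/j!$. Hence
$$\mathbb Ee^{\lambda\cos Y}=I_0(\lambda)+2\sum_{j\ge1}I_j(\lambda)q^{j^2}\le I_0(\lambda)\Big(1+\sum_{j\ge1}\frac{(\lambda q)^j}{j!}\Big)=I_0(\lambda)e^{\lambda q}.$$
Taking Legendre transforms over $\lambda\ge0$ gives the second claim. $\square$

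Theorems 1–3 require four lemmas.

**Lemma 1.** *There is a non-random nonincreasing function $\rho\le1$ with $\rho(\infty)=0$ such that*
$$|\varphi_i(t)-q_i(t)|\le C\varepsilon_n,\qquad|\varphi_i(t)|\le\rho(|t|),\qquad\mathbb E_i[y_i^2\wedge n]\le C.$$
*If $w(h)=O(h^H)$, then $\rho$ decays at least polynomially.*

*Proof.* Let $t>0$, $\xi=t\sqrt n$, $h\in(0,1]$ and $s_0=(i-h)/n$. Assumption 1 gives
$$\Big|\mathrm i\xi a_s+\int\big(e^{\mathrm i\xi\delta}-1-\mathrm i\xi\delta1_{\{|\delta|\le1\}}\big)d\nu\Big|\le C(1+\xi^\beta).$$
Apply Itô's formula to $\exp\{\mathrm i\xi(X_s-X_{s_0})-\xi^2\sigma_{s_0}^2(i/n-s)/2\}$ on $[s_0,i/n]$. The local martingale part is square integrable, so
$$\begin{aligned}
\Big|\mathbb E\big[e^{\mathrm i\xi(X_{i/n}-X_{s_0})}\big|\mathcal F_{s_0}\big]-e^{-t^2h\sigma_{s_0}^2/2}\Big|
&\le C\big(\xi^2w(h/n)+1+\xi^\beta\big)\int_0^{1/n}e^{-\xi^2s/(2K)}ds\\
&\le C\big(w(h/n)+n^{\beta/2-1}(1\vee t)^{\beta-2}\big).
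\end{aligned}$$
The choice $h=1$ proves the first bound. For $t\ge1$, the choice $h=1/t$ gives
$$|\varphi_i(t)|\le e^{-t/(2K)}+Cw(1/t)+Ct^{\beta-2},$$
which proves the second.

Finally, a jump larger than $1$ occurs in the $i$th interval with conditional probability at most $K/n$. The rest of $\Delta_i^nX$ has conditional second moment at most $C/n$. This proves the third bound. $\square$

**Lemma 2.** *Fix $\lambda$ and put $\psi_i(\lambda,t)=m^2\log\mathbb E_ie^{\lambda d_i(t)/m}$. Uniformly in $i$, $t$ and the sample point:*

*(a) $\psi_i(\lambda,t)\le\psi(\lambda)+o(1)$, provided that $\lambda\ge0$ in case (L);*

*(b) $|\psi_i(\lambda,t)-\psi(\lambda)|\le Ce^{-t^2/(2K)}+o(1)$.*

*Proof.* In case (L), (1) and Lemma 1 yield
$$\psi_i(\lambda,t)=\log\sum_{j\in\mathbb Z}I_j(\lambda)q_i(t)^{j^2}-\lambda q_i(t)+O(\varepsilon_n).\tag{2}$$
This gives (b), and Proposition 1 gives (a). In case (M), both follow from
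$$\psi_i(\lambda,t)=\tfrac12\lambda^2\mathbb E_id_i(t)^2+O(1/m)=\tfrac14\lambda^2(1-q_i(t)^2)^2+O(\varepsilon_n+1/m).\qquad\square$$

**Lemma 3.** *Let $\epsilon,L>0$.*

*(a) The events $\{m\sup_{t\ge0}|R_n(t)-M_n(t)/n|>\epsilon\}$ are negligible. Moreover, $|R_n(t)-M_n(t)/n|\le\rho(t)+e^{-t^2/(2K)}$.*

*(b) There is $h>0$ such that, for all large $n$ and all $t_0$,*
$$\mathbb P\Big(\max_{t_0\le t\le t_0+h}|M_n(t)-M_n(t_0)|>\epsilon n/m\Big)\le e^{-Lb}.$$

*Proof.* If $\chi_i\in[0,B]$ is $\mathcal F_{i/n}$-measurable and $\mathbb E_i\chi_i\le\bar\chi$, then for $\theta>0$,
$$\mathbb P\Big(\sum_i\chi_i\ge z\Big)\le\exp\{-\theta z+n\bar\chi\,\theta e^{\theta B}\}.\tag{3}$$

(a) Take $\chi_i=n\int_{(i-1)/n}^{i/n}|\sigma_s^2-\sigma^2_{(i-1)/n}|ds$. Then $B=K$ and $\bar\chi=w(1/n)=o(1/m)$. Since $ue^{-u/K}\le K$, Lemma 1 gives
$$\sup_t|R_n(t)-M_n(t)/n|\le C\varepsilon_n+\frac Kn\sum_i\chi_i.$$
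Apply (3) with $z=\epsilon n/(2Km)$ and arbitrarily large $\theta$, noting that $n/m\ge b$. The second claim follows from $|\varphi_i|\le\rho$ and $F(t^2/2)\le e^{-t^2/(2K)}$.

(b) Take $\chi_i=1_{\{|y_i|>Am\}}$. By Lemma 1, $\bar\chi=C/(Am)^2$ is admissible for large $n$. The terms $(\cos ty_i-\cos t_0y_i)\chi_i$ and their conditional means contribute at most $2\sum_i\chi_i+Cb/A^2$. Choose $\theta$ and then $A$ large in (3). This contribution then exceeds $\epsilon n/(2m)$ with probability at most $e^{-2Lb}$.

Regard $f_i(t)=(\cos ty_i-\cos t_0y_i)(1-\chi_i)$ as an element of the Hilbert space of functions vanishing at $t_0$ with norm $\|f\|^2=h\int_{t_0}^{t_0+h}(f')^2$. This norm dominates the supremum norm, and $\|f_i\|\le h|y_i|(1-\chi_i)$.

We use the Bernstein form of Pinelis (1994, Theorem 3.4). If a Hilbert-valued martingale starts at zero, has increments bounded by $B$, and has conditional variances summing to at most $V$, then its norm exceeds $z$ with probability at most $2\exp\{-z^2/(2V+2Bz/3)\}$.

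For $\sum_i(f_i-\mathbb E_if_i)$, take $B=2hAm$, $V=Cnh^2$ and $z=\epsilon n/(2m)$. The bound is $2\exp\{-c_0\epsilon^2b/(h^2+hA\epsilon)\}$. A small $h$ completes the proof. $\square$

The next lemma is the central step.

**Lemma 4.** *Let $c>0$, $\theta\in(0,1]$, $N=\lfloor\theta n\rfloor$, and let $x>0$ satisfy $\theta\psi^*(x)<c$. Then the events*
$$\Big\{\max_{T_n/2\le t\le T_n}M_N(t)\le xN/m\Big\}\tag{4}$$
*are negligible. In case (L), if $\rho$ decays polynomially, their probability is at most $e^{-c_0n^2}$ for large $n$.*

*Proof.* Choose $x'>x$ with $\theta\psi^*(x')<c$, and then $\lambda>0$ with $\lambda\theta(x'-x)>c$. For $0\le i\le N$, put
$$g(s)=\frac1{1+\exp\{-\frac\lambda m(s-x'N/m)\}},\qquad g_i(s)=\mathbb E\,g\Big(s+\sum_{j=i+1}^N\cos\Theta_j\Big),$$
and define the potential
$$Z_i=\int_{T_n/2}^{T_n}g_i(M_i(t))\,dt.$$
We have $0<g_i\le1$ and $|g_i^{(j)}|\le(\lambda/m)^jg_i$ for $j=1,2,3$, because these inequalities hold for $g$ and survive averaging. Also $g_{i-1}(s)=\mathbb Eg_i(s+\cos\Theta)$. Consequently,
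$$\big|\log\big(g_i(s+d)/g_{i-1}(s)\big)\big|\le3\lambda/m\qquad(|d|\le2).\tag{5}$$

By Cramér's theorem and its moderate deviation version (Dembo and Zeitouni, 1998, Theorems 2.2.3 and 3.7.1), there is $\alpha>0$ such that, for large $n$,
$$Z_0\ge\frac{T_n}4\,\mathbb P\Big(\sum_{j\le N}\cos\Theta_j\ge x'N/m\Big)\ge e^{2\alpha b}.$$
On the event (4), however, $Z_N\le T_n\exp\{-\lambda(x'-x)N/m^2\}\le1$. We show that such a fall is unlikely.

*One step.* Suppose that $Z_{i-1}\ge e^{\alpha b}$, and write $s_t=M_{i-1}(t)$. The probability measure $\pi(dt)=g_{i-1}(s_t)\,dt/Z_{i-1}$ on $[T_n/2,T_n]$ is $\mathcal F_{(i-1)/n}$-measurable and has density at most $e^{-\alpha b}$. For nonzero integers $j,j'$, splitting according to whether $|jt-j't'|\le e^{\alpha b/2}$ gives
$$\iint\rho(|jt-j't'|)\,\pi(dt)\pi(dt')\le\rho(e^{\alpha b/2})+2e^{-\alpha b/2}.\tag{6}$$
Let $\eta_n$ be the right side of (6), increased by $1/m$ in case (M). Then $\eta_n\to0$. Since $T_n/2\ge Z_0$, we also have $\rho(T_n/2)\le\eta_n$. We claim that
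$$\zeta_i:=\frac{Z_i}{Z_{i-1}}-1=\int\Big(\frac{g_i(s_t+d_i(t))}{g_{i-1}(s_t)}-1\Big)\pi(dt)$$
satisfies
$$|\mathbb E_i\zeta_i|+\mathbb E_i\zeta_i^2\le C\eta_n/m^2.\tag{7}$$

In case (L), let $f_t(\vartheta)=g_i(s_t+\cos\vartheta)/g_{i-1}(s_t)-1$. It has mean zero and bounded second derivative, so its $j$th Fourier coefficient is at most $C/j^2$ in modulus. Moreover,
$$\zeta_i=\int f_t(ty_i)\,\pi(dt)+O(\eta_n).$$
Expand $f_t$ in its Fourier series. The bound $|\varphi_i|\le\rho$ gives $|\mathbb E_i\zeta_i|\le C\eta_n$, and together with (6) it gives $\mathbb E_i\zeta_i^2\le C\eta_n$.

In case (M), Taylor expansion of $g_i(s_t+d_i(t))$ and $\mathbb Eg_i(s_t+\cos\Theta)$ gives
$$\zeta_i=\int\big[A_td_i(t)+B_t(d_i(t)^2-\tfrac12)\big]\pi(dt)+O(m^{-3}).$$
The coefficients are $\mathcal F_{(i-1)/n}$-measurable, with $|A_t|\le C/m$ and $|B_t|\le C/m^2$. Now (7) follows from (6) and
$$\mathbb E_id_i(t)=0,\qquad|\mathbb E_id_i(t)^2-\tfrac12|\le2\eta_n,\qquad|\mathbb E_id_i(t)d_i(t')|\le\rho(|t-t'|)+2\eta_n.$$

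*All steps.* Put $\xi_i=\log(1+\zeta_i)\,1_{\{Z_{i-1}\ge e^{\alpha b}\}}$. By (5), $|\xi_i|\le3\lambda$, so (7) also holds for $\xi_i$. For every $r\ge1$, it follows that
$$\mathbb E_ie^{-r\xi_i}\le\exp\{Cr^2e^{3\lambda r}\eta_n/m^2\},$$
with $C$ independent of $r$. The maximal inequality for nonnegative supermartingales yields
$$\mathbb P\Big(\min_{k\le N}\sum_{i\le k}\xi_i\le-\alpha b\Big)\le\exp\big\{-b\,(\alpha r-Cr^2e^{3\lambda r}\eta_n)\big\}.\tag{8}$$
Outside this event, induction gives $Z_k\ge e^{\alpha b}$ for all $k\le N$, which excludes (4). Since $r$ is arbitrary, the events (4) are negligible.

In case (L) with polynomially decaying $\rho$, we have $\eta_n\le e^{-\alpha'n}$ for some $\alpha'>0$ and all large $n$. Taking $r=\alpha'n/(4\lambda)$ in (8) gives the bound $e^{-c_0n^2}$. $\square$

**Proof of Theorems 1 and 3.** Let $\bar x\ge0$ solve $\psi^*(\bar x)=c$, and put $Y_n=(m/n)\max_{0\le t\le T_n}M_n(t)$. By Lemma 3(a), $Y_n$ is exponentially equivalent to $mD_n^+$.

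*Lower tail.* For $x<\bar x$, the events $\{Y_n\le x\}$ are negligible. This follows from Lemma 4 with $\theta=1$ if $c>0$, and from $Y_n\ge0$ if $c=0$. Lemma 4 and the non-random bound in Lemma 3(a) also prove part 3 of Theorem 1.

*Upper tail, upper bound.* Use a grid with the mesh $h$ of Lemma 3(b). For $\lambda\ge0$, Lemma 2(a) gives
$$\mathbb P(Y_n\ge x)\le(T_n/h+1)\big(e^{-b(\lambda(x-\epsilon)-\psi(\lambda)-o(1))}+e^{-Lb}\big).\tag{9}$$
Since $\epsilon,L,\lambda$ are arbitrary, $\limsup b^{-1}\log\mathbb P(Y_n\ge x)\le c-\psi^*(x)$ for $x>\bar x$.

*Upper tail, lower bound.* Let $x>\bar x$ with $\psi^*(x)<\infty$. If $c>0$, take $0<\theta<c/\psi^*(x)$ and $N=\lfloor\theta n\rfloor$. Let $t^*$ be the smallest maximizer of $M_N$ on $[T_n/2,T_n]$. If $c=0$, take $\theta=N=0$ and $t^*=T_n$. In either case the event $B_n=\{M_N(t^*)\ge xN/m\}$ has probability tending to one, by Lemma 4 when $c>0$.

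Both $t^*$ and $B_n$ are $\mathcal F_{N/n}$-measurable. Thus Lemma 2(b) gives, for every real $\lambda$,
$$\mathbb E\big[e^{\lambda(M_n(t^*)-M_N(t^*))/m}\,\big|\,B_n\big]=\exp\{(1-\theta)b\,(\psi(\lambda)+o(1))\}.$$
The Gärtner–Ellis theorem, applied under $\mathbb P(\cdot\,|B_n)$, yields
$$\mathbb P(Y_n\ge x)\ge\mathbb P\big(B_n,\ M_n(t^*)-M_N(t^*)>x(n-N)/m\big)\ge e^{-(1-\theta)b(\psi^*(x)+o(1))}.$$
Letting $\theta$ tend to $c/\psi^*(x)$, we obtain
$$b^{-1}\log\mathbb P(Y_n\ge x)\to c-\psi^*(x)\qquad(x>\bar x).$$

The function $\psi^*-c$ is continuous from $[\bar x,\infty)$ into $[0,\infty]$. It vanishes at $\bar x$ and is strictly increasing where finite. Hence the two tail estimates imply the LDP: the lower bound for an interval follows by subtracting two tails.

In case (M), (9) also holds for $-M_n$. Since $D_n\ge D_n^+$, the same LDP holds for $mD_n$.

In case (L), it remains to bound $-M_n$ for part 2. At grid points $t\ge t_1$, Lemma 2(b) gives the estimate in (9) with a loss of $Ce^{-t_1^2/(2K)}$ in the rate. At the boundedly many grid points below $t_1$, Azuma's inequality gives exponential decay. For large $t_1$, this shows that $\mathbb P(D_n\ge x)$ is summable when $x>x_c$. The Borel–Cantelli lemma proves part 2. $\square$

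**Proof of Theorem 2.** Let $\Gamma(\lambda,u)=\Lambda(-\lambda,u)+\lambda F(u)$. It extends continuously to $u\in[0,\infty]$, with $\Gamma(\lambda,0)=0$ and $\Gamma(\lambda,\infty)=\log I_0(\lambda)$. For $x\ge0$, put
$$\Gamma^*(x,u)=\sup_{\lambda\ge0}\{\lambda x-\Gamma(\lambda,u)\},\qquad G(x)=\min_{u\in[0,\infty]}\Gamma^*(x,u)=\min\{J_\sigma(x),J(x)\}.$$

We first check the regularity of $G$. It is lower semicontinuous, being the minimum of a jointly lower semicontinuous function over a compact set.

For $u>0$, the cosines have $-1$ in their support but no atom there. Thus $\Lambda(-\lambda,u)-\lambda$ is $o(\lambda)$ and tends to $-\infty$ as $\lambda\to\infty$. So $\Gamma^*(\cdot,u)$ is finite exactly on $[0,1+F(u))$. Being convex and lower semicontinuous, it is continuous into $[0,\infty]$. Hence $G$ is also upper semicontinuous.

Hoeffding's lemma gives $G(x)\ge x^2/2$. By convexity of each $\Gamma^*(\cdot,u)$, the ratio $G(x)/x$ is nondecreasing. Therefore $G$ is strictly increasing where finite.

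By (2), $n^{-1}\log\mathbb Ee^{-\lambda M_n(t)}\to\Gamma(\lambda,t^2/2)$ for fixed $t$ and real $\lambda$. The Gärtner–Ellis theorem, Lemma 3(a) and Theorem 1 then give
$$\liminf n^{-1}\log\mathbb P(D_n\ge x)\ge-\mathcal J(x)\qquad(x>x_c).$$

For the reverse bound, repeat the last paragraph of the preceding proof, replacing Azuma's inequality by Chernoff's. The grid points below $t_1$ contribute a rate of at least $G(x-\epsilon)$. The remaining points together contribute a rate of at least
$$\lambda(x-\epsilon)-\log I_0(\lambda)-Ce^{-t_1^2/(2K)}-c.$$
Let $t_1\to\infty$, $L\to\infty$ and $\epsilon\to0$, and optimize over $\lambda$. With Theorem 1 for the positive side, this gives the rate $\min\{G(x),J(x)-c\}=\mathcal J(x)$.

The lower tail is negligible because $D_n\ge D_n^+$. The LDP follows as before. $\square$

**Proof of Theorem 4.** Both parts follow from this claim: if $x_n\to x\in(0,1)$ and $T_ne^{-nJ(x_n)}\to r\in(0,\infty)$, then
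$$\mathbb P(D_n^+<x_n)\to e^{-\kappa r},\qquad\kappa=\kappa(x).\tag{10}$$
Changing $nx_n$ by $o(1)$ does not change $r$.

Put $\lambda=J'(x)$, $Q=\lceil e^{\sqrt n}\rceil$ and $S(t)=\sum_i\cos ty_i$. The $y_i$ are independent Gaussians with variances in some interval $[K^{-1},K]$. In particular, $|\varphi_i(t)|\le e^{-t^2/(2K)}$ and $\mathbb P(\max_i|y_i|>n)\le e^{-c_0n^2}$.

The jumps change $V_n$ by at most $2p/n$, so Theorem 1 with $c=0$ disposes of $t\le Q^2$. For larger $t$, we have $nF(t^2/2)=o(1)$. It therefore suffices to study $S$ on $[Q^2,T_n]$.

Fix $\gamma\in(0,1)$, and let $E_t=\{\max_{[t,t+\gamma]}S\ge nx_n\}$. Let $\mathcal N$ count the events $E_t$ that occur as $t$ runs through a progression in $[Q^2,\infty)$ of step $1$ and length asymptotic to $T_n$. We prove that
$$\mathbb E[\mathcal N(\mathcal N-1)\cdots(\mathcal N-k+1)]\to(\gamma\kappa r)^k\qquad(k\ge1).\tag{11}$$
Then $\mathcal N$ is asymptotically Poisson. By (11) with $k=1$, the gaps of length $1-\gamma$ contain an exceedance with probability at most $(1-\gamma)\kappa r+o(1)$. Letting $\gamma\uparrow1$ gives (10).

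As in other moment calculations for trigonometric sums, such as Cook and Nguyen (2021), we separate the tuples with arithmetic structure. Call $\mathbf t=(t_1,\dots,t_k)$ *free* if $|\mathbf a\cdot\mathbf t|\ge Q^2$ for all nonzero $\mathbf a\in\mathbb Z^k$ with $|\mathbf a|_\infty\le Q$. Every single point is free.

*Step 1: tuples that are not free.* Such a tuple has a maximal free subtuple of some size $j$, with $1\le j<k$. Given that subtuple, each other coordinate has at most $(2Q+1)^{j+1}(2Q^2+1)$ possible values. So there are at most $T_n^je^{o(n)}$ tuples of this kind.

Keep the free subtuple $\mathbf t=(t_1,\dots,t_j)$ and one further coordinate $t$. When $\max|y_i|\le n$, the function $S$ is $n^2$-Lipschitz. At the cost of a polynomial factor, we may therefore replace each interval by one of its grid points at which $S\ge nx_n-1$. These points satisfy $|t-t_l|\ge1-\gamma$, and $|\mathbf a\cdot\mathbf t|\ge Q$ for $0<|\mathbf a|_\infty\le Q$.

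By (1),
$$f(y):=\prod_{l\le j}\frac{e^{\lambda\cos t_ly}}{I_0(\lambda)}=\sum_{\mathbf a\in\mathbb Z^j}f_{\mathbf a}e^{\mathrm i(\mathbf a\cdot\mathbf t)y},\qquad f_{\mathbf a}=\prod_l\frac{I_{a_l}(\lambda)}{I_0(\lambda)}.$$
The coefficients are positive and summable. They equal $x$ at the signed unit vectors. At every other nonzero $\mathbf a$, they are at most $\max\{x^2,I_2(\lambda)/I_0(\lambda)\}<x$, since $I_l(\lambda)$ decreases strictly in $l\ge0$. Uniformly in $i$,
$$\mathbb Ef(y_i)=1+o(1),\qquad\mathbb E[f(y_i)\cos ty_i]\le\sum_{\mathbf a}f_{\mathbf a}e^{-(\mathbf a\cdot\mathbf t-t)^2/(2K)}.$$

At most one $\mathbf a$ satisfies both $|\mathbf a|_\infty\le Q/2$ and $|\mathbf a\cdot\mathbf t-t|<Q/2$, and it is nonzero. All other terms sum to $o(1)$. If this $\mathbf a$ is a signed unit vector, its term is at most $xe^{-(1-\gamma)^2/(2K)}$. Hence the sum is at most $x-2\eta$ for a fixed $\eta\in(0,1)$ and large $n$.

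Using $e^{\eta z}\le1+\eta z+\eta^2$ for $|z|\le1$, we get
$$\mathbb E[f(y_i)e^{\eta\cos ty_i}]\le e^{\eta x-\eta^2+o(1)}.$$
By Chernoff's bound, the $j+1$ exceedances have joint probability at most $e^{-n(jJ(x)+\eta^2-o(1))}$. The tuples that are not free thus contribute $o(1)$ to (11).

*Step 2: free tuples.* Divide $[-n,n]$ into intervals of length $n^{-3}$, and the circle into $n^3$ equal arcs. Conditioned to lie in one interval, $y_i$ has a unimodal density bounded by $Cn^3$. Its conditional characteristic function at $\xi$ is therefore at most $Cn^3/|\xi|$ in modulus.

The Erdős–Turán–Koksma inequality (Drmota and Tichy, 1997, Theorem 1.21, extended from point sets by approximation) bounds the box discrepancy of a probability measure $\pi$ on the $k$-torus by
$$C_k\Big(\frac1Q+\sum_{0<|\mathbf a|_\infty\le Q}\frac{|\hat\pi(\mathbf a)|}{\prod_l(1\vee|a_l|)}\Big).$$
For the conditional law of $(t_1y_i,\dots,t_ky_i)$ modulo $2\pi$, this is $O(1/Q)$.

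Consequently, every cell formed by an interval and $k$ arcs has probability $1+O(n^{3k}/Q)$ times what it would have if the phases were uniform, mutually independent and independent of $y_i$. The product of these factors over $i$ is $1+o(1)$. Moving within cells changes each cosine sum by less than $1/n$, uniformly on its interval.

Up to an additive error $e^{-c_0n^2}$, the probability $\mathbb P(E_{t_1}\cap\dots\cap E_{t_k})$ therefore lies between the two quantities $(1+o(1))\,\mathbb E[P(y,nx_n\pm1/n)^k]$, where, for fixed $y$,
$$P(y,\ell)=\mathbb P\Big(\max_{0\le h\le\gamma}\sum_i\cos(\Theta_i+hy_i)\ge\ell\Big).$$

Let $i_1,\dots,i_p$ index the increments containing the jumps, and let $\mathcal I$ contain the other indices. Call $y$ *regular* if:

- $|y_i|\le n^{1/20}$ for $i\in\mathcal I$, and $|y_{i_j}-\sqrt n\,z_j|\le n^{1/20}$ for $j\le p$;
- $|\sum_{\mathcal I}(y_i^2-\mathbb Ey_i^2)|\le n^{3/4}$, so that $n^{-1}\sum_{\mathcal I}y_i^2=v+o(1)$;
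- at least $c_0n$ of the $y_i$, $i\in\mathcal I$, lie in $[1/2,1]$.

For small $c_0$, regularity fails with probability smaller than every power of $1/n$. Whenever $\max|y_i|\le n$, a grid and Chernoff's bound give $P(y,nx_n)\le Cn^2e^{-nJ(x_n)}$. There are $(1+o(1))T_n^k$ free tuples. Thus (11) follows once we show that, uniformly over regular $y$,
$$P(y,nx_n)=(\gamma\kappa+o(1))e^{-nJ(x_n)}.\tag{12}$$

*Step 3: one peak.* We use the change of measure of Siegmund and Yakir (2000). Put $\lambda_n=J'(x_n)$ and $\Sigma(h)=\sum_{\mathcal I}\cos(\Theta_i+hy_i)$. Let $\Pi(h)$ be the sum of the other $p$ terms, and let $\mathcal E=\{\max_{[0,\gamma]}(\Sigma+\Pi)\ge nx_n\}$. Write $\mathbb E^{h_0}$ for expectation under the density $e^{\lambda_n\Sigma(h_0)}/I_0(\lambda_n)^{n-p}$. Fubini's theorem gives
$$P(y,nx_n)=\frac{e^{-nJ(x_n)}}{I_0(\lambda_n)^p}\int_{-1}^2\mathbb E^{h_0}[\mathcal H]\,dh_0,\qquad\mathcal H=\frac{1_{\mathcal E}}{\int_{-1}^2e^{\lambda_n(\Sigma(h)-nx_n)}dh}.\tag{13}$$
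Since $|\Sigma'|\le Cn$ and $|\Pi|\le p$, we have $\mathcal H\le Cn$. We may therefore discard events whose probability is smaller than every power of $1/n$.

Under the new measure, the angles $\vartheta_i=\Theta_i+h_0y_i\in(-\pi,\pi]$, $i\in\mathcal I$, are i.i.d. and symmetric, with $\mathbb E^{h_0}\cos\vartheta_i=x_n$. Put
$$G=-\frac1{\sqrt n}\sum_{\mathcal I}y_i\sin\vartheta_i,\qquad A=\frac1n\sum_{\mathcal I}y_i^2\cos\vartheta_i,\qquad B=\frac1n\sum_{\mathcal I}y_i^2\sin^2\vartheta_i.$$
By Hoeffding's inequality, we may assume that $A$ and $B$ are within $n^{-1/4}$ of their means. Using also a grid of mesh $1/n$ and $|\Sigma''|\le Cn$, we may assume that $|\Sigma'-\mathbb E^{h_0}\Sigma'|\le n^{11/20}$ on $[-1,2]$. Then $A=xv+o(1)$ and $|G|\le n^{1/20}$.

For $h=h_0+s/\sqrt n\in[-1,2]$, integration gives
$$\Sigma(h)-\Sigma(h_0)\le-x_n\sum_{\mathcal I}\big(1-\cos(sy_i/\sqrt n)\big)+n^{1/20}|s|\le-c_0s^2+n^{1/20}|s|.\tag{14}$$
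For $|s|\le n^{1/10}$, Taylor's formula gives
$$\Sigma(h)-\Sigma(h_0)=Gs-As^2/2+O(n^{-3/20}).\tag{15}$$

Suppose first that $h_0$ is farther than $n^{-2/5}$ from $[0,\gamma]$. On $\mathcal E$, (14) forces $\Sigma(h_0)\ge nx_n+c_0n^{1/5}$, and so $\mathcal H=o(1)$.

For the remaining $h_0$, put $Y=\Sigma(h_0)-nx_n+G^2/(2A)$. By (14) and (15),
$$\int_{-1}^2e^{\lambda_n(\Sigma(h)-nx_n)}dh=(1+o(1))\,e^{\lambda_nY}\sqrt{\frac{2\pi}{n\lambda xv}},\qquad\max_{[-1,2]}(\Sigma+\Pi)-nx_n=Y+\Xi+o(1).\tag{16}$$
Here $\Xi$ is formed from the phases $\Theta_{i_j}+(h_0+G/(A\sqrt n))y_{i_j}$. These are i.i.d. uniform and independent of $(\vartheta_i)_{i\in\mathcal I}$. For the second formula, note that $|\Pi|\le p$ keeps the maximizing $s$ within a bounded distance of $G/A$. We may therefore replace $A$ by $xv$ and $y_{i_j}/\sqrt n$ by $z_j$.

If $h_0\in[n^{-2/5},\gamma-n^{-2/5}]$, the maximum in (16) is attained in $[0,\gamma]$. In the two boundary strips, it bounds the maximum over $[0,\gamma]$ from above.

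It remains to show that, for fixed real $\xi$,
$$\sqrt n\,\mathbb E^{h_0}\big[e^{-\lambda_nY};Y\ge-\xi\big]\to\frac{e^{\lambda\xi}}\lambda\sqrt{\frac{J''(x)}{2\pi}}.\tag{17}$$
Condition on all the $|\vartheta_i|$. This fixes $A$, $B$ and $z:=\Sigma(h_0)-nx_n$, and we may again assume that $A,B$ are near their means. Then $G$ is a sum of independent signs with coefficients $O(n^{-9/20})$, and its variance $B$ tends to a positive constant.

By the Berry–Esseen and Hoeffding inequalities, the conditional law of $G^2/(2A)$ converges uniformly to that of a fixed atomless variable $\chi$, with uniformly exponential tails. The conditional expectation of $e^{-\lambda_nY}1_{\{Y\ge-\xi\}}$ is thus at most $Ce^{-c_0|z|}$. For each $z$, it converges uniformly in the rest of the conditioning to
$$\mathbb E\big[e^{-\lambda(z+\chi)};z+\chi\ge-\xi\big].$$
The integral of this function over $z$ is $e^{\lambda\xi}/\lambda$.

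The variance of $\cos\vartheta_i$ is $1/J''(x_n)$. Its densities converge in $L^{3/2}$, so its characteristic functions converge uniformly and are bounded in $L^3$. The Fourier proof of the local limit theorem (Feller, 1971, Section XV.5) therefore applies. It shows that $\sqrt n$ times the density of $\Sigma(h_0)-nx_n$ is bounded and tends pointwise to $\sqrt{J''(x)/(2\pi)}$. Dominated convergence proves (17).

Since $\Xi$ is bounded and independent of $Y$, (16) and (17) give
$$\mathbb E^{h_0}[\mathcal H]\to\frac1{2\pi}\sqrt{\frac{xvJ''(x)}\lambda}\;\mathbb Ee^{\lambda\Xi}$$
uniformly for $h_0\in[n^{-2/5},\gamma-n^{-2/5}]$. They also bound $\mathbb E^{h_0}[\mathcal H]$ in the boundary strips, whose length tends to zero. Substitution in (13) proves (12). $\square$

**Proof of Theorem 5.** In case (L), the proof of Lemma 4 uses only adaptedness and $|\varphi_i|\le\rho$. It applies with $y_i=Y_i$ and $\rho(t)=\sup_{s\ge t}|\varphi(s)|$. Since $M_n/n=\operatorname{Re}(\hat\varphi_n-\varphi)$, the Borel–Cantelli lemma shows that the lower limit is at least $x_c$.

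For the upper limit, note that almost surely
$$\sup_{|t-t'|\le h}|\hat\varphi_n(t)-\hat\varphi_n(t')|\le\frac1n\sum_i(2\wedge h|Y_i|)\to\mathbb E(2\wedge h|Y_1|),$$
and the limit tends to zero with $h$. By this bound and symmetry, it suffices to treat $t\ge0$ in a fixed grid $h\mathbb Z$.

Let $x\in(x_c,1)$ and $\lambda=J'(x)$. By (1), for $t\ge t_1$ and every phase $\vartheta$,
$$\mathbb Ee^{\lambda\cos(tY_1-\vartheta)}\le I_0(\lambda)+e^\lambda\rho(t_1).$$
Fix a finite set of phases. For large $t_1$, Chernoff's bound shows that the probability of $\operatorname{Re}(e^{-\mathrm i\vartheta}\hat\varphi_n(t))\ge x$, for some such phase and some grid point in $[t_1,T_n]$, is summable in $n$. The strong law handles the grid points below $t_1$. Refining the set of phases, and letting $t_1\to\infty$ and $x\downarrow x_c$, completes the proof. $\square$
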